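\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{How Many Biases Does a Tardos Code Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Tardos fingerprinting code is generated from secret biases, which in practice come from a distribution with finitely many atoms. The Gauss--Legendre distributions of Nuida et al.\ use $\lceil c/2\rceil$ atoms against $c$ colluders. We study the best rate that $k$ atoms can give, as measured by the standard mutual information games, for a fixed alphabet size $q$, the restricted digit model, and $c\to\infty$. The answer is a staircase: if $k=c^{\alpha+o(1)}$ and $2\alpha$ is not an integer, the rate is $(\min\{\lfloor2\alpha\rfloor,q-1\}+o(1))/(2c^2)$ nats. The $j$th step lies at the scale $c^{j/2}$ for joint decoders and at the scale $(c\ln c)^{j/2}$ for simple decoders. For binary codes with simple decoders the threshold is sharp. With $(\frac12+\eps)\sqrt{c\ln c}$ atoms the Gauss--Legendre distribution attains the optimal rate asymptotically, while with $(\frac12-\eps)\sqrt{c\ln c}$ atoms every distribution has a rate smaller than any power of $1/c$. No smoothness of the pirate strategy is assumed.
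\end{abstract}

\section{Introduction}

A distributor who wants to identify the source of leaked content can give each of his $n$ users a differently marked copy. He divides the content into $\ell$ segments, prepares $q$ versions of each, and assigns a word of length $\ell$ to every user. A coalition of $c$ users may then assemble a forgery, taking each segment from one of their copies. The distributor wants to identify one of these pirates, using a code that is as short as possible.

In a Tardos code, the symbols in each segment are drawn according to a secret probability vector, called the \emph{bias}. The biases have to be generated and stored, so one would like to take them from a short list. But a short list also helps the pirates, who can estimate the bias from their symbols and compare the estimate with the list. This paper determines how large that advantage is.

\subsection{Related work}

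Tardos~\cite{tardos} obtained binary codes of length $O(c^2\ln n)$ from a truncated arcsine distribution, and \v{S}kori\'c et al.~\cite{skoric} extended the construction to larger alphabets. Nuida et al.~\cite{nuida} asked for the finite bias distribution that needs the least memory. Among the symmetric distributions for which the expected coalition score does not depend on the attack, they showed that the smallest has $\lceil c/2\rceil$ atoms and comes from Gauss--Legendre quadrature. Laarhoven and de Weger~\cite{ldw} proved that these distributions converge to the arcsine distribution, and asked what happens for $q>2$. Their paper is the starting point of this one.

Moulin~\cite{moulin} and Amiri and Tardos~\cite{amiri} described achievable rates by mutual information games. Without a restriction on the biases, the value is asymptotically $(q-1)/(2c^2)$ nats. This was shown, under regularity assumptions on the attack, by Huang and Moulin~\cite{hm} for $q=2$ and by Boesten and \v{S}kori\'c~\cite{boesten} for all $q$. Oosterwijk et al.~\cite{oosterwijk} and Laarhoven~\cite{laarhoven} gave score functions matching this value.

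The games with at most $k$ atoms were defined by Huang and Moulin~\cite[Eqs.~(29), (32)]{hm}. They gave the binary joint value for $k=1$, and pointed out that these games are hard to solve because they need not have a saddle point. Furon and P\'erez-Freire~\cite{furon} observed that a distribution tuned to too small a coalition can harm simple decoders much more than joint decoders. We know of no earlier determination of the order of the number of atoms needed, even for $q=2$.

\subsection{Contributions and outline}

We find the asymptotic values of both games for every fixed $q$, outside the transitions between steps. For binary codes, the necessary number of atoms is close to $\sqrt c$, far below $c/2$. For larger alphabets, each further symbol contributes nothing to the leading term until the number of atoms has grown by another factor of about $\sqrt c$, and then it contributes in full.

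The main work is to construct an attack against an arbitrary list of biases. Our pirates estimate the bias and then move the estimate slightly, in a way that removes its fluctuations in as many directions as possible at every point of the list.

Section~\ref{sec:pre} describes the model and Section~\ref{sec:res} states the results. Section~\ref{sec:low} constructs good distributions. Section~\ref{sec:att} develops the attacks, which give the upper bounds in Section~\ref{sec:up}. Section~\ref{sec:bin} proves the sharp binary threshold, and Section~\ref{sec:con} discusses what remains open.

\section{The $q$-ary Tardos scheme}\label{sec:pre}

Let $\Delta$ be the simplex of probability vectors on $q$ symbols, and let $F$ be a publicly known distribution on $\Delta$. The segments are treated independently, as follows.
\begin{itemize}
\item[(1)] \textbf{Codeword generation.} The distributor draws a secret $p\sim F$, and gives each user an independent symbol with law $p$.
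\item[(2)] \textbf{Collusion.} The pirates receive $X_1,\dots,X_c$, with vector of symbol counts $Z$. They output $Y=y$ with probability $\theta_y(Z)$.
\end{itemize}
An \emph{attack} is any such rule $\theta$ with $\theta_y(z)=0$ whenever $z_y=0$. This is the restricted digit model, which for $q=2$ is the marking assumption.

\subsection{Joint and simple rates}

Write $\Ent h=\E[h\ln h]-\E h\,\ln\E h$. For a fixed bias $p$, put
\begin{align*}
I^J(p,\theta)&=\tfrac1cI(Z;Y)=\tfrac1c\sum_y\Ent\theta_y(Z),&
I^S(p,\theta)&=I(X_1;Y)=\sum_y\Ent\E[\theta_y(Z)\mid X_1].
\end{align*}
These are the payoffs for \emph{joint} decoders, which may use all codewords at once, and for \emph{simple} decoders, which test each user separately. Since the $X_i$ are independent, $I^S\le I^J$. The normalized rates are
\[
\Gamma^J(F)=2c^2\min_\theta\int I^J(p,\theta)\,dF(p),\qquad
\Gamma^J_k=\sup\{\Gamma^J(F):F\text{ has at most }k\text{ atoms}\},
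\]
and likewise $\Gamma^S(F)$ and $\Gamma^S_k$. A normalized rate $\Gamma$ corresponds to the code length $\ell\sim(2/\Gamma)c^2\ln n$ as $n\to\infty$ with $c$ fixed~\cite{moulin,amiri,hm}. Our theorems are about these game values. They make no claim about codes generated in other ways.

\subsection{Continuous and discrete distributions}

We denote by $F_\infty$ the Dirichlet$(\frac12,\dots,\frac12)$ distribution. For $q=2$ we identify a bias with the probability $p$ of the symbol $1$, and $F_\infty$ is the arcsine distribution. The Gauss--Legendre distribution $G_k$ of~\cite{nuida} is supported on the $k$ zeros of $P_k(2p-1)$, where $P_k$ is the Legendre polynomial. It satisfies
\begin{equation}\label{eq:gl}
\int\sqrt{p(1-p)}\,f(p)\,dG_k(p)=\frac1{\nu_k}\int_0^1f(p)\,dp\qquad(\deg f<2k),
\end{equation}
with a normalizing constant $\nu_k$. By~\cite{ldw}, $\nu_k\to\pi$ and $G_k\to F_\infty$ weakly.

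\subsection{Notation}

Throughout, $q\ge2$ is fixed and $c\to\infty$. The letter $C$ denotes constants depending only on $q$ and on any subscripts. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Squares and square roots of vectors are taken coordinatewise. Variances and covariances of vectors are summed over the coordinates. Let $d(p,p')=|\sqrt p-\sqrt{p'}|$. Relative entropy is at least $d^2$, so Chernoff's bound in each coordinate gives
\begin{equation}\label{eq:conc}
\Pr\big(d(Z/c,p)>s\big)\le2q\,e^{-cs^2/q}.
\end{equation}

\section{Main results}\label{sec:res}

\begin{theorem}[Joint decoders]\label{thm:joint}
Let $1\le j\le q-1$ be an integer and let $k=k(c)$.
\begin{itemize}
\item[(a)] If $k/c^{j/2}\to\infty$, then $\liminf\Gamma^J_k\ge j$.
\item[(b)] If $k=O(c^{j/2})$, then $\limsup\Gamma^J_k<j$.
\item[(c)] If $k=o(c^{j/2})$, then $\limsup\Gamma^J_k\le j-1$.
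\end{itemize}
Moreover, $\sup_F\Gamma^J(F)\le q-1+o(1)$.
\end{theorem}

So the unrestricted value $q-1$ is reached if and only if $k/c^{(q-1)/2}\to\infty$. Simple decoders need more atoms.

\begin{theorem}[Simple decoders]\label{thm:simple}
There is a constant $\kappa_q$ such that for integers $1\le j\le q-1$:
\begin{itemize}
\item[(a)] If $k\ge\kappa_q(c\ln c)^{j/2}$, then $\liminf\Gamma^S_k\ge j$.
\item[(b)] If $k=o((c\ln c)^{j/2})$, then $\limsup\Gamma^S_k\le j-1$.
\end{itemize}
\end{theorem}

The staircase follows at once.

\begin{corollary}
If $k=c^{\alpha+o(1)}$, where $\alpha>0$ and $2\alpha\notin\mathbb Z$, then $\Gamma^J_k$ and $\Gamma^S_k$ both tend to $\min\{\lfloor2\alpha\rfloor,q-1\}$.
\end{corollary}

For example, with $c^{0.99}$ atoms no fixed alphabet improves on the leading term of a binary code with $c^{0.51}$ atoms. In the binary case we can locate the step for simple decoders exactly.

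\begin{theorem}[Sharp threshold]\label{thm:bin}
Let $q=2$ and fix $0<\eps<\frac12$.
\begin{itemize}
\item[(a)] If $k\ge(\frac12+\eps)\sqrt{c\ln c}$, then $\Gamma^S(G_k)\to1$.
\item[(b)] If $k\le(\frac12-\eps)\sqrt{c\ln c}$, then $\Gamma^S_k\le\exp(-c^{\eps/5})$ for all large $c$.
\end{itemize}
\end{theorem}

The distribution $G_k$ was designed for $2k$ colluders. With simple decoding it keeps the optimal asymptotic rate for large coalitions of up to about $2k^2/\ln k$ members, and no distribution with $k$ atoms improves this constant $2$.

Finally, memory can also be measured by the Shannon entropy $H(F)$, in nats. The steps then merge into a line.

\begin{theorem}[Entropy]\label{thm:ent}
Fix $h\ge0$. The suprema of $\Gamma^J(F)$ and of $\Gamma^S(F)$ over finitely supported $F$ with $H(F)\le\frac h2\ln c$ both tend to $\min\{h,q-1\}$.
\end{theorem}

\section{Proofs of the lower bounds}\label{sec:low}

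The distributor is free to use only $j+1$ symbols, so in the two constructions below we assume $j=q-1$.

\begin{lemma}\label{lem:dv}
Let $h$ and $t$ be random variables on a finite space, with $0\le h\le1$ and $\E t=0$. Then
\[
\Ent h\ge\E[ht]-\tfrac12\E h\,\E t^2-2\,\E\min\{t^2,|t|^3\}.
\]
\end{lemma}

\begin{proof}
Let $\bar t=t\mathbf 1_{|t|\le1}$ and $\tau=\E\min\{t^2,|t|^3\}$. The Gibbs variational inequality gives $\Ent h\ge\E[h\bar t]-\E h\,\ln\E e^{\bar t}$. Here $\E[h\bar t]\ge\E[ht]-\tau$ and $\ln\E e^{\bar t}\le\E\bar t+\frac12\E\bar t^2+\E|\bar t|^3\le\frac12\E t^2+\tau$.
\end{proof}

Fix $a>0$ and put $w(s)=1/(s+a\sqrt s)$. The case $a=0$ corresponds to the score function of~\cite{oosterwijk}. For an attack $\theta$, define $g_y(p)=\E\theta_y(Z)$, $m_y(p)=\E[\theta_y(Z)(Z_y-cp_y)]$ and
\[
Q(p)=\sum_y\Big(w(p_y)m_y(p)-\tfrac12g_y(p)w(p_y)^2p_y(1-p_y)\Big).
\]

\begin{lemma}\label{lem:id}
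For all $c$ and $\theta$ we have $2\int Q\,dF_\infty\ge q-1-\delta_a$, where $\delta_a$ depends only on $a$ and $q$, and tends to $0$ as $a\to0$.
\end{lemma}

\begin{proof}
Let $p\sim F_\infty$. Given $Z=z$, the coordinate $s=p_y$ has law $\mathrm{Beta}(z_y+\frac12,c-z_y+\frac{q-1}2)$. If $z_y\ge1$, integration by parts has no boundary terms and gives
\[
\E[w(s)(z_y-cs)\mid Z=z]=\E\big[-s(1-s)w'(s)-\tfrac12(1-qs)w(s)\mid Z=z\big].
\]
Counts with $z_y=0$ do not matter, since then $\theta_y(z)=0$. A direct calculation shows
\[
-s(1-s)w'-\tfrac12(1-qs)w-\tfrac12s(1-s)w^2=\frac{q-1}2\cdot\frac{\sqrt s}{\sqrt s+a}.
\]
As $\sum_yg_y=1$, we obtain $2\int Q\,dF_\infty\ge(q-1)\int\min_y\frac{\sqrt{p_y}}{\sqrt{p_y}+a}\,dF_\infty$, which tends to $q-1$.
\end{proof}

In the rest of this section $a$ is fixed while $c\to\infty$, and all error terms are uniform in $\theta$.

\subsection{Proof of Theorem~\ref{thm:joint}(a)}

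Choose an integer $N$ with $N/\sqrt c\to\infty$ and $N^j=o(k)$. For $p$ in the interior of $\Delta$, let $b=\lceil N\sqrt p\,\rceil$ coordinatewise, and $p'=b^2/|b|^2$. Let $F$ be the law of $p'$ when $p\sim F_\infty$. Since $N\le|b|\le N+\sqrt q$, it has $O(N^j)$ atoms. Moreover $p_y\le4p'_y$ and $d(p,p')=O(1/N)$.

Let $L(z)=\prod_y(p_y/p'_y)^{z_y}$. For each fixed integer $s\ge1$, Jensen's inequality and a Taylor expansion give
\[
1\le\E_pL^s=\Big(\sum_yp'_y(p_y/p'_y)^{s+1}\Big)^c\le\big(1+C_sd(p,p')^2\big)^c=1+o(1).
\]
Hence $\E_p(L-1)^4\to0$ and $\E_{p'}(L-1)^2=\E_pL-1\to0$, uniformly in $p$. In particular $g_y(p')=g_y(p)+o(1)$.

Put $\xi=w(p_y)(Z_y-cp_y)/c$. We apply Lemma~\ref{lem:dv} \emph{under the bias $p'$}, with $h=\theta_y(Z)$ and $t=L\xi$. The factor $L$ ensures that rounding causes no error in the linear terms:
\[
\E_{p'}t=0,\qquad\E_{p'}[ht]=w(p_y)m_y(p)/c.
\]
From $\E_p|Z_y-cp_y|^3\le C((cp_y)^{3/2}+cp_y)$ and $w(s)\le1/(a\sqrt s)$ we get $(\E_p|\xi|^3)^{1/3}=O(c^{-1/2}p_y^{-1/6})$. H\"older's inequality then gives
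\begin{align*}
\E_{p'}t^2&=\E_p[L\xi^2]=w(p_y)^2p_y(1-p_y)/c+o(1/c)\,p_y^{-1/3},\\
\E_{p'}\min\{t^2,|t|^3\}&\le\E_p[L^{3/2}|\xi|^{5/2}]=O(c^{-5/4})\,p_y^{-5/12}.
\end{align*}
Therefore $c^2I^J(p',\theta)\ge Q(p)-o(1)\sum_yp_y^{-5/12}$. The last sum is $F_\infty$-integrable. Apply Lemma~\ref{lem:id} and let $a\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:simple}(a)}

Lemma~\ref{lem:dv} with $h=\E[\theta_y(Z)\mid X_1]$ and $t=w(p_y)(\mathbf 1_{X_1=y}-p_y)/c$ gives
\begin{equation}\label{eq:slow}
c^2I^S(p,\theta)\ge Q(p)-\frac2{a^2}\sum_y\min\Big\{1,\frac1{ac\sqrt{p_y}}\Big\}.
\end{equation}
Write $u=\sqrt p$ in spherical coordinates $\phi\in(0,\pi/2)^j$, and let $N=\lceil\sqrt{8(q+2)c\ln c}\,\rceil$. By Carath\'eodory's theorem there is a distribution $F$ with at most $(4N+1)^j$ atoms that agrees with $F_\infty$ on all trigonometric polynomials of degree at most $2N$ in each angle. Then $F\to F_\infty$ weakly, so the last term of \eqref{eq:slow} has integral $o(1)$ under $F$. By Lemma~\ref{lem:id}, it suffices to show that $Q$ is uniformly within $o(1)$ of such a polynomial.

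With $\tilde g_y=\E[\theta_y(Z)\mid X_1=y]$ we have
\[
Q=\sum_y\Big(\frac{c\,u_y}{u_y+a}(\tilde g_y-g_y)-\frac{1-u_y^2}{2(u_y+a)^2}\,g_y\Big).
\]
The functions $g_y$ and $\tilde g_y$ are trigonometric polynomials of degree at most $2c$ in each angle. If one angle is given an imaginary part $t$, then $\sum_y|u_y|^2\le\cosh2t$. By the multinomial theorem both functions are then bounded by $(\cosh2t)^c\le e^{2ct^2}$. So a Fourier coefficient with frequency $m$ in that angle is at most $e^{-m^2/(8c)}$ in modulus, and truncation at degree $N$ causes an error $O(c^{-2})$. By a geometric series, $1/(u_y+a)$ is within $c^{-2}$ on $[0,1]$ of a polynomial of degree $O(\ln c)$. Together these give the required approximation, with error $O(1/c)$.\qed

\section{Attacks from estimators}\label{sec:att}

Our attacks use estimators of $\sqrt p$ that have unusually small variance at the atoms of $F$, in the spirit of Hodges' superefficient estimator.

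\subsection{Flattening a finite set}

Contractions close to the identity that squash a small set are a known theme in geometric measure theory; see Bate~\cite{bate} and Tak\'a\v{c}~\cite{takac}. We need a quantitative version for finite sets. Its proof borrows two classical devices from isoperimetry, namely convex transport potentials and coordinate projections.

\begin{lemma}\label{lem:flat}
Let $A_1,\dots,A_q\subset\R^q$ be finite, possibly empty, and let $r,\delta>0$. There is a smooth map $K:\R^q\to\R^q$ such that everywhere
\[
\|DK\|\le1,\qquad\|D^2K\|\le C/r,\qquad|K(x)-x|\le C_\delta\,r\sum_j|A_j|^{1/j},
\]
and such that $\|DK\|_F^2\le j-1+\delta$ on $A_j$ for every $j$.
\end{lemma}

\begin{proof}
\emph{Step 1: a convex function with many corners.} Take $k$ points in $\R^j$ and list each twice, as $b_1,\dots,b_{2k}$. Take distinct $v_1,\dots,v_{2k}\in\mathbb Z^j$ of norm at most $Ck^{1/j}$, ordered so as to maximize $\sum_ib_i\cdot v_i$. The pairs $(b_i,v_i)$ are cyclically monotone. Rockafellar's construction~\cite[Theorem~24.8]{rock} therefore gives a convex function $\varphi$, a maximum of affine functions with slopes $v_i$, for which $v_i$ is a subgradient at $b_i$. So $\varphi$ is $Ck^{1/j}$-Lipschitz, and at each given point $b$ it has two subgradients $v,v'$ with $|v-v'|\ge1$.

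Let $\varphi_r(x)=r\,\E\varphi(x+r\xi)$, with $\xi$ standard Gaussian. Gaussian integration by parts and monotonicity of the gradient give
\[
\operatorname{tr}D^2\varphi_r(b)=\E[\xi\cdot\nabla\varphi(b+r\xi)]\ge\E\max\{\xi\cdot v,\xi\cdot v'\}\ge(2\pi)^{-1/2}.
\]
The Laplacian of $\varphi$ is a positive measure. A Gaussian density of width $2r$ centred within $r$ of $b$ dominates a constant multiple of the one of width $r$ centred at $b$. Hence $D^2\varphi_{2r}$ has an eigenvalue at least $1/C$ throughout the $r$-ball around $b$. Everywhere, $|\nabla\varphi_{2r}|\le Crk^{1/j}$ and $\|D^2\varphi_{2r}\|\le Ck^{1/j}$.

\emph{Step 2: passing to $\R^q$.} Given $k$ points in $\R^q$, apply Step 1 to their projections on each $j$-dimensional coordinate subspace. Let $\Phi$ be the sum of the resulting convex functions. For any $j$-dimensional subspace $U$, the Cauchy--Binet formula shows that one of the projections, restricted to $U$, has determinant at least $2^{-q/2}$ in modulus. Its singular values are at most $1$, so they are all at least $2^{-q/2}$. Thus, at any point of the $r$-balls around the given points, $U$ contains a unit vector $e$ with $e^TD^2\Phi\,e\ge1/C$.

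After multiplying $\Phi$ by a constant, the Courant--Fischer theorem shows that the $j$th smallest eigenvalue of $D^2\Phi$ is at least $1$ on these balls. Everywhere, $|\nabla\Phi|\le Crk^{1/j}$ and $\|D^2\Phi\|\le B$, with $B\ge1$ depending only on $k$ and $q$.

\emph{Step 3: iteration.} The derivative of the map $x\mapsto x-\nabla\Phi(x)/B$ is symmetric with eigenvalues in $[0,1]$. So the map is $1$-Lipschitz, and sends the $r$-balls into the $r$-balls around the images of the points. On the balls, the product of the $j$ largest singular values of its derivative is at most $1-1/B$.

Compose $\lceil tB\rceil$ such maps, each time constructing $\Phi$ for the current images of the points. The composition moves every point of $\R^q$ by at most $C(t+1)rk^{1/j}$. The product of the $j$ largest singular values is submultiplicative, so on the original balls the $j$th largest singular value is now at most $e^{-t/j}$. Choose $t$ with $qe^{-2t/q}\le\delta$.

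Do this for $j=1,\dots,q$ in turn, using the current image of $A_j$. Composing with $1$-Lipschitz maps does not increase singular values. So the derivative of the final map has squared Frobenius norm at most $j-1+\delta$ within distance $r$ of $A_j$. Convolve this map with a smooth even probability density scaled to the ball of radius $r$. By convexity all bounds are preserved at the required points, and $\|D^2K\|\le C/r$.
\end{proof}

\subsection{From variance to information}

For $\eta>0$, let $\rho(p)$ be the vector with coordinates $\sqrt{p_y+\eta^2}$. The map $\rho$ is $1$-Lipschitz with respect to $d$.

\begin{lemma}\label{lem:red}
There are $\eta_0>0$ and $C_0\ge1$, depending only on $q$, with the following property. Fix $0<\eta<\eta_0$. Suppose that for large $c$ the function $\beta=\beta_c$ satisfies, uniformly over count vectors,
\begin{equation}\label{eq:adm}
|\beta(z)-\rho(z/c)|\le\eta,\qquad|\beta(z)-\beta(z')|=O\big(d(z/c,z'/c)+c^{-0.49}\big).
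\end{equation}
Then there is an attack $\theta$ such that, uniformly in $p\in\Delta$,
\begin{align*}
2c^2I^J(p,\theta)&\le(1+C_0\eta)\,4c\Var\beta(Z)+o(1),\\
2c^2I^S(p,\theta)&\le(1+C_0\eta)\,4c^2\Var\E[\beta(Z)\mid X_1]+o(1).
\end{align*}
\end{lemma}

\begin{proof}
Take a smooth function $T$ with $T=0$ on $(-\infty,2\eta]$, $0\le T'\le1$, and $T'=1$ on $[3\eta,\infty)$. Apply it coordinatewise, and put
\[
\Pi(b)=T(b)/|T(b)|,\qquad\theta_y(z)=\Pi_y(\beta(z))^2.
\]
Since $|T(\beta(z))-\sqrt{z/c}|\le5\eta\sqrt q$, this is well defined, and $\|D\Pi\|\le1+C\eta$ near the values of $\beta$. If $z_y=0$ then $\beta_y(z)\le2\eta$, so $\theta$ is an attack.

Fix $p$. By \eqref{eq:conc}, the event $d(Z/c,p)\le c^{-0.49}$ fails with probability smaller than any power of $1/c$. Let $b$ be a value of $\beta$ on this event. For the analysis, replace $\beta(Z)$ by $b$ off the event, and change $\theta$ accordingly. As $\beta$ is bounded and $s\ln s$ is H\"older continuous, all entropies and variances change by $o(c^{-2})$. Now $\zeta=\beta(Z)-b=O(c^{-0.49})$ always.

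In the joint case put $\bar h=h$ and $m=1$. In the simple case put $\bar h=\E[h\mid X_1]$ and $m=c$. For every function $h$ of $Z$ we have $\Var\bar h\le\Var h/m$, because the $c$ projections $\E[h\mid X_i]-\E h$ are orthogonal and have equal norms. We bound $\Ent\bar\theta_y$ in two cases.

Suppose $\Pi_y(b)\le c^{-0.2}$. Since $T\ge0$ and $T''$ is bounded, $T'=O(\sqrt T)$. Thus $\nabla\Pi_y=O(c^{-0.1})$ between $b$ and $b+\zeta$, and the values of $\sqrt{\theta_y}$ lie in an interval of length $\omega=O(c^{-0.59})$. Comparing two independent copies gives $\Var\theta_y\le2\omega^2\E\theta_y$. So either $\theta_y$ vanishes, or
\[
\Ent\bar\theta_y\le\Var\bar\theta_y/\E\theta_y\le2\omega^2/m=o(1/(cm)).
\]

Suppose $\Pi_y(b)>c^{-0.2}$. Then
\[
\theta_y=\Pi_y(b)^2+2\Pi_y(b)\,\nabla\Pi_y(b)\cdot\zeta+O(c^{-0.98})=(1+o(1))\Pi_y(b)^2.
\]
The variance inequality above applies also to the remainder $O(c^{-0.98})$. Together with Taylor's theorem for $s\ln s$, this gives
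\[
\Ent\bar\theta_y\le\frac{\Var\bar\theta_y}{2\min\bar\theta_y}\le2(1+\eta)\Var\big(\nabla\Pi_y(b)\cdot\bar\zeta\big)+O(c^{-1.56}/m).
\]
Summing over $y$ yields $\sum_y\Ent\bar\theta_y\le2(1+\eta)\|D\Pi(b)\|^2\Var\bar\zeta+o(1/(cm))$, which is the claim.
\end{proof}

\subsection{Unbiased estimators of polynomials}

Every polynomial $R$ on $\Delta$ of degree at most $c$ has a unique unbiased estimator $\beta_R(Z)$, given by its Bernstein coefficients. Let $e_x$ be the unit vector of the symbol $x$. Differentiating the identity $R(p)=\E\beta_R(Z)$ gives
\begin{equation}\label{eq:unb}
\E[\beta_R(Z)\mid X_1=x]=R(p)+\tfrac1cDR(p)(e_x-p).
\end{equation}
The next lemma shows that $\beta_R$ stays close to $R$ up to degree about $\sqrt{c\ln c}$. Its proof uses a weighted form of the known growth bound for polynomials on a simplex~\cite{baran}, which we derive directly.

\begin{lemma}\label{lem:bern}
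Fix $0<\eps<1$. Let $\sqrt c\le N\le\sqrt{c\ln c}$ and $0\le\mu\le c^{1/5}$. Let $R$ be a real polynomial of degree at most $N$, and let $W:\Delta\to(0,\infty)$. Suppose that for all $p,p'$, with $d=d(p,p')$,
\[
W(p')\le W(p)e^{\mu d},\qquad|R(p')-R(p)|\le W(p)\,d\,e^{\mu d}.
\]
Then, for large $c$ and all $z$,
\[
|\beta_R(z)-R(z/c)|\le C_\eps\,c^{-1/2}e^{(1+\eps)N^2/(2c)}\,W(z/c).
\]
\end{lemma}

\begin{proof}
Let $U(p)=R(p)-\E_pR(Z/c)$. Multinomial moments of order at most $N$ are polynomials of degree at most $N$, so $\deg U\le N$. By \eqref{eq:conc}, $|U|\le Cc^{-1/2}W$ on $\Delta$. We have to bound $\beta_U(z)=\beta_R(z)-R(z/c)$.

Put $p=z/c$ and $S=\sum_yp_ye^{i\alpha_y}$, with $\alpha$ uniform on $[0,2\pi]^q$. Homogenize $U$ to degree $c$ and extract a coefficient, to get
\begin{equation}\label{eq:cauchy}
\beta_U(z)\Pr\nolimits_p(Z=z)=\E_\alpha\big[e^{-iz\cdot\alpha}S^c\,U\big((p_ye^{i\alpha_y}/S)_y\big)\big].
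\end{equation}
Define $v\ge0$ by $\cosh v=1/|S|$, and choose $x\in\mathbb C^q$ with $x_y^2=p_ye^{i\alpha_y}/S$. Then $\sum x_y^2=1$ and $\sum|x_y|^2=\cosh v$. Hence $x=a\cosh\frac v2+ib\sinh\frac v2$ for some orthonormal $a,b\in\R^q$. From $p_y=|x_y|^2/\cosh v$ we get $p=(1-\tau)a^2+\tau b^2$, where $2\tau=1-1/\cosh v\le v$. So $d(p,a^2)\le\sqrt v$.

The function $h(\phi)=U((a\cos\phi+b\sin\phi)^2)$ is a trigonometric polynomial of degree at most $2N$, with $h(iv/2)=U(x^2)$. For real $\phi$,
\[
|h(\phi)|\le Cc^{-1/2}W(p)e^{\mu(\sqrt v+|\phi|)}.
\]
Now $e^{2Ni\phi}h(\phi)$ is a polynomial in $e^{i\phi}$, so the logarithm of its modulus is subharmonic in the unit disc. Under the Poisson kernel of the point $e^{-v/2}$, the mean of $|\phi|$ on $[-\pi,\pi]$ is at most $\frac\pi2\sqrt v$, because $\phi^2\le\frac{\pi^2}2(1-\cos\phi)$. Therefore
\[
|U(x^2)|\le Cc^{-1/2}W(p)e^{Nv+3\mu\sqrt v}\le C'c^{-1/2}W(p)e^{N'v},\qquad N'=N+3\mu^2\sim N.
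\]
Let $m=\lfloor\eps c/8\rfloor$. Since $N'=o(c)$,
\[
|S|^{c-2m}e^{N'v}=\frac{e^{N'v}}{(\cosh v)^{c-2m}}\le\exp\Big(\frac{(1+o(1))N'^2}{2(c-2m)}\Big)\le e^{(1+\eps)N^2/(2c)}.
\]
By Parseval's identity, $\E_\alpha|S|^{2m}$ is the sum of the squared point probabilities of the multinomial law with parameters $m$ and $p$, so it is at most the largest of them. Writing multinomial vectors as conditioned independent Poisson variables and using Stirling's formula, we find
\[
\E_\alpha|S|^{2m}\le C\sqrt m\prod_y(1+mp_y)^{-1/2},\qquad
\Pr\nolimits_p(Z=z)\ge C^{-1}\sqrt c\prod_y(1+cp_y)^{-1/2}.
\]
The ratio is at most $C_\eps$. Substituting in \eqref{eq:cauchy} finishes the proof.
\end{proof}

\section{Proofs of the upper bounds}\label{sec:up}

\subsection{Two estimators}

Fix $\eta<\min\{\eta_0,1\}$. Let $K$ come from Lemma~\ref{lem:flat} with $r\le\eta$, and put $f=K\circ\rho$. For any smooth map $g$ define
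\[
V(g,p)=4\sum_xp_x|Dg(p)(e_x-p)|^2\le4\sum_xp_x|\partial_xg(p)|^2.
\]
The right side is the squared Frobenius norm of the derivative with respect to $u=\sqrt p$. In particular,
\begin{equation}\label{eq:V}
V(f,p)\le\|DK(\rho(p))\|_F^2\le q.
\end{equation}

\emph{The plug-in estimator} is $f(Z/c)$. We use it when $r\sqrt c\to\infty$. Then $f(Z/c)$ differs from $f(p)+Df(p)(Z/c-p)$ by $O(1/(rc))=o(c^{-1/2})$ in $L^2$. So, uniformly in $p$,
\begin{equation}\label{eq:plug}
4c\Var f(Z/c)=V(f,p)+o(1).
\end{equation}
As $f$ is $1$-Lipschitz for $d$, condition \eqref{eq:adm} holds as soon as $K$ moves points by at most $\eta$.

\emph{The unbiased estimator} is $\beta_R(Z)$, for the following polynomial approximation $R$ of $f$. The map $u\mapsto K((\sqrt{u_y^2+\eta^2})_y)$ is even in each $u_y$, is $1$-Lipschitz, and has second derivative at most $C/r$. Substitute $u_y=2\cos\psi_y$, and convolve in each $\psi_y$ with a Jackson kernel of degree at most $2N/q$. This kernel is an even probability density with first absolute moment $O(1/N)$. The result is a polynomial in $u$ of degree at most $2N$, even in each variable. It approximates the map and its derivative within $C/(rN)$ on $[-1,1]^q$. So it is a polynomial $R$ in $p=u^2$ of degree at most $N$, with
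\begin{equation}\label{eq:R}
|R-f|\le\frac C{rN},\qquad V(R,p)^{1/2}\le\|DK(\rho(p))\|_F+\frac C{rN}.
\end{equation}
If $rN\ge C$, then $R$ is $2$-Lipschitz for $d$. For $\sqrt c\le N\le\sqrt{c\ln c}$, Lemma~\ref{lem:bern} (with $\mu=0$, in each coordinate) and \eqref{eq:unb} then give
\begin{equation}\label{eq:bR}
|\beta_R(z)-R(z/c)|\le Cc^{-1/2}e^{N^2/c},\qquad4c^2\Var\E[\beta_R(Z)\mid X_1]=V(R,p).
\end{equation}
The constants in \eqref{eq:R} and \eqref{eq:bR} do not depend on $\eta$.

In the next two subsections $F$ is any distribution with at most $k$ atoms, $A=\rho(\operatorname{supp}F)$, and sets $A_i$ that are not specified are empty. All estimates are uniform in $F$.

\subsection{Completing the proof of Theorem~\ref{thm:joint}}

For the last assertion, take $K$ to be the identity. Then $V(f,p)=\sum_yp_y(1-p_y)/(p_y+\eta^2)\le q-1$ for all $p$. Apply \eqref{eq:plug} and Lemma~\ref{lem:red}, and let $\eta\to0$.

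(c): Choose $r$ with $r\sqrt c\to\infty$ and $rk^{1/j}\to0$, and apply Lemma~\ref{lem:flat} with $A_j=A$. Then $K$ moves points by $o(1)$. By \eqref{eq:V}, \eqref{eq:plug} and Lemma~\ref{lem:red},
\[
\Gamma^J(F)\le(1+C_0\eta)(j-1+\delta)+o(1).
\]
Let $\eta,\delta\to0$.

(b): Suppose $k\le\kappa c^{j/2}$. We combine the two estimators. Put $\eta_1=1/(4qC_0)$ and $\eta=s\eta_1$, where $s>0$ is a small constant chosen below.

First apply Lemma~\ref{lem:flat} with $A_j=A$, $\delta=\frac14$ and $r=\lambda/\sqrt c$, where $\lambda$ is so small that points move by at most $\eta_1/3$. Take $N=\lceil\Lambda\sqrt c\rceil$, with $\Lambda\ge1$ so large that \eqref{eq:bR} applies and \eqref{eq:R} gives
\[
|R-\rho|\le\tfrac23\eta_1\ \text{ on }\Delta,\qquad V(R,p)\le j-\tfrac12\ \text{ on }\operatorname{supp}F.
\]
By \eqref{eq:bR} and \eqref{eq:conc}, $4c\Var\beta_R(Z)\le M$. The constants $\lambda,\Lambda,M$ depend only on $q$ and $\kappa$, and not on $s$.

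Next apply Lemma~\ref{lem:flat} with $A_{j+1}=A$, $\delta=s^2$ and $r=c^{-1/2+1/(4q)}$. Points move by $o(1)$, and the resulting map $f$ has $V(f,p)\le j+s^2$ on $\operatorname{supp}F$.

The estimator $\beta(z)=(1-s)f(z/c)+s\beta_R(z)$ satisfies \eqref{eq:adm}. The linear approximation of $f(Z/c)$ and \eqref{eq:unb} give
\begin{align*}
4c\Cov\big(f(Z/c),\beta_R(Z)\big)&=4\sum_xp_x\big\langle Df(p)(e_x-p),DR(p)(e_x-p)\big\rangle+o(1)\\
&\le\tfrac12\big(V(f,p)+V(R,p)\big)+o(1).
\end{align*}
So at every atom,
\[
4c\Var\beta(Z)\le(1-s)V(f,p)+sV(R,p)+Ms^2+o(1)\le j-\tfrac s2+(M+1)s^2+o(1).
\]
Choose $s$ with $(M+1)s\le\frac14$ and $\eta<\eta_0$. Lemma~\ref{lem:red} gives $\limsup\Gamma^J_k\le(1+\frac s{4q})(j-\frac s4)<j$.\qed

\subsection{Proof of Theorem~\ref{thm:simple}(b)}

Choose $N\ge\sqrt c$ with $k^{1/j}=o(N)$ and $N=o(\sqrt{c\ln c})$. Then choose $r$ with $rN\to\infty$ and $rk^{1/j}\to0$, and apply Lemma~\ref{lem:flat} with $A_j=A$. By \eqref{eq:R} and \eqref{eq:bR}, we have $|R-\rho|=o(1)$ and $|\beta_R(z)-R(z/c)|\le c^{-1/2+o(1)}$. So $\beta_R$ satisfies \eqref{eq:adm}. At the atoms, $V(R,p)\le j-1+\delta+o(1)$. Hence $\Gamma^S(F)\le(1+C_0\eta)(j-1+\delta)+o(1)$ by Lemma~\ref{lem:red}. Let $\eta,\delta\to0$.\qed

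\subsection{Proof of Theorem~\ref{thm:ent}}

For an atom $p$ of $F$, put $h(p)=-2\ln F(\{p\})/\ln c$, so that $\int h(p)\,dF\le h$. Fix $0<\delta<1$, and let $A_j=\{\rho(p):h(p)\le j-\delta\}$ for $1\le j\le q$. Then $|A_j|\le c^{(j-\delta)/2}$. With $r=c^{-1/2+\delta/(4q)}$, the map of Lemma~\ref{lem:flat} moves points by $o(1)$.

Let $p$ be an atom and $j=\lceil h(p)+\delta\rceil$. Whether or not $j\le q$, \eqref{eq:V} gives $V(f,p)\le j-1+\delta\le h(p)+2\delta$. The plug-in estimator thus shows $\Gamma^J(F)\le(1+C_0\eta)(h+2\delta)+o(1)$. With the last assertion of Theorem~\ref{thm:joint}, this proves the upper bound.

For each $0\le j\le q-1$ there are distributions with entropy at most $(\frac j2+o(1))\ln c$ and $\Gamma^S\ge j-o(1)$, by Theorem~\ref{thm:simple}(a) or trivially. The function $\Gamma^S$ is concave in $F$. A mixture of two distributions has entropy at most $\ln2$ above the weighted average of their entropies. So mixtures attain every nonnegative value below $\min\{h,q-1\}$.\qed

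\section{Proof of Theorem~\ref{thm:bin}}\label{sec:bin}

In this section $q=2$ and $p=(1-\cos\psi)/2$, so that $d/d\psi=\sqrt{p(1-p)}\,d/dp$ for $0\le\psi\le\pi$. The distance $d$ is an increasing function of $|\psi-\psi'|$ and is comparable to it. Implicit constants may depend on $\eps$.

\subsection{Above the threshold}

The bound $\limsup\Gamma^S(G_k)\le1$ follows from Theorem~\ref{thm:joint}. For the lower bound, write $g=g_1$, so that $m_0=m_1=p(1-p)g'$. For fixed continuous functions $v_0,v_1$ on $[0,1]$, put
\[
Q_v=(v_0+v_1)\sqrt{p(1-p)}\,g'-\tfrac12v_0^2-\tfrac12g\,(v_1^2-v_0^2).
\]
Apply Lemma~\ref{lem:dv} with $t=v_y(p)(\mathbf 1_{X_1=y}-p_y)/(c\sqrt{p(1-p)})$. As in \eqref{eq:slow}, the error is $O(\min\{1,1/(c\sqrt{p(1-p)})\})$. By weak convergence of $G_k$, uniformly in $\theta$,
\[
c^2\int I^S\,dG_k\ge\int Q_v\,dG_k-o(1).
\]

The choice $v_y=w(p_y)\sqrt{p(1-p)}$ gives $Q_v=Q$. These $v_y$ are absolutely continuous. So we can make $S=v_0+v_1$ a polynomial by adding to $v_1$ a function $\chi$ with $\|\chi\|_\infty+\int_0^1|\chi'|$ arbitrarily small. As $|\int_0^1\chi g'|\le\|\chi\|_\infty+\int_0^1|\chi'|$, this changes $\int Q_v\,dF_\infty$ arbitrarily little, uniformly in $c$ and $\theta$. By Lemma~\ref{lem:id}, it remains to prove that for such fixed $v_0,v_1$,
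\begin{equation}\label{eq:goal}
\int Q_v\,dG_k-\int Q_v\,dF_\infty\to0\qquad\text{uniformly in }\theta.
\end{equation}

Let $N=\lfloor(1+\eps)\sqrt{c\ln c}\rfloor$, so that $2k-N\to\infty$. Let $g_*$ be the Fourier series of $g$ in $\psi$, truncated at degree $N$. It is a polynomial in $p$ of degree at most $N$. For complex $\psi$ we have $|p|+|1-p|=\cosh(\operatorname{Im}\psi)$, and hence $|g|\le e^{c(\operatorname{Im}\psi)^2/2}$. Cauchy's estimate gives $|dg/d\psi|\le\sqrt c\,e^{c(\tau+c^{-1/2})^2/2}$ on the lines $\operatorname{Im}\psi=\pm\tau$.

Compute the Fourier coefficients on these lines, with $\tau=N/c$, and sum the two geometric tails. Their kernels have modulus $e^{-(N+1)\tau}/|1-e^{i\phi-\tau}|$, whose mean over $\phi$ is $O(e^{-N\tau}\ln c)$. So for real $\psi$,
\[
\Big|\frac d{d\psi}(g-g_*)\Big|=O\big(\sqrt c\,\ln c\;e^{-N^2/(2c)+N/\sqrt c}\big)=o(1).
\]
Since $g-g_*$ has mean zero in $\psi$, it is also uniformly $o(1)$. We may therefore replace $g$ by $g_*$ in $Q_v$.

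By \eqref{eq:gl}, the two integrals of the first term of $Q_v$ now differ by $(\nu_k^{-1}-\pi^{-1})\int_0^1Sg_*'$. Integration by parts shows that $\int_0^1Sg_*'$ is bounded, so the difference tends to $0$. The second term is handled by weak convergence. For the third, write $v_1^2-v_0^2=\sqrt{p(1-p)}\,U+\chi_1$, where $U$ is a polynomial and $\chi_1$ is continuous with $\int|\chi_1|\,dF_\infty$ arbitrarily small. This is possible because polynomials are dense in $L^1[0,1]$. Formula \eqref{eq:gl} applies to $Ug_*$, and $\int|\chi_1|\,dG_k\to\int|\chi_1|\,dF_\infty$. This proves \eqref{eq:goal}, and part (a).

\subsection{Below the threshold}

Let $F$ have at most $(\frac12-\eps)\sqrt{c\ln c}$ atoms. We construct a polynomial $g$ that increases from $0$ to $1$ and has $g'=0$ at every atom. The attack will be read off from its Bernstein coefficients.

Put $N_0=\lfloor\frac{1-\eps}2\sqrt{c\ln c}\rfloor$. For large $c$, the polynomials of degree less than $N_0$ that vanish at all atoms form a space of dimension $m\ge\eps N_0$. Let $b_1,\dots,b_m$ be an orthonormal basis of this space in $L^2[0,1]$, and put
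\[
f(p)=\frac1m\int_0^p\sum_{i=1}^mb_i(s)^2\,ds.
\]
Then $f$ increases from $0$ to $1$, has degree less than $2N_0$, and has $f'=0$ at the atoms. Extend the $b_i$ to an orthonormal basis of all polynomials of degree less than $N_0$. The sum of squares of such a basis does not depend on the basis, so
\[
f'(p)\le\frac1m\sum_{l<N_0}(2l+1)P_l(2p-1)^2=O\Big(\frac1{\sqrt{p(1-p)}}\Big).
\]
Here we used Bernstein's inequality $\sin\psi\,P_l(\cos\psi)^2\le2/(\pi l)$ for $l\ge1$~\cite[Theorem~7.3.3]{szego}. Thus $f$ is $O(1)$-Lipschitz in $\psi$, wherever the atoms lie.

We now reweight $f'$, so that the estimation error becomes small where $g$ is close to $0$ or $1$. Let $M=\lceil2c^{\eps/4}\rceil$ and $\Omega=e^{-M|f-1/2|}$. By Jackson's theorem in the variable $\psi$, some polynomial $B(p)$ of degree $O(M)$ approximates $e^{-|f-1/2|}$ with relative error at most $1/M$. Then $\Omega/4\le B^M\le3\Omega$. Define
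\[
g(p)=\int_0^pB^Mf'\Big/\int_0^1B^Mf'.
\]
Its degree is at most $N=2N_0+O(M^2)=(1-\eps+o(1))\sqrt{c\ln c}$, and $g'=0$ at the atoms. The denominator is of order $1/M$, so $g'$ is within constant factors of $M\Omega f'$. Integrating gives, for a constant $\lambda>0$,
\begin{equation}\label{eq:room}
\min\{g,1-g\}\ge\lambda\big(\Omega-e^{-M/2}\big).
\end{equation}
The same estimate of $g'$ shows that Lemma~\ref{lem:bern} applies to $g$, with $W=C_\eps M\Omega$ and $\mu=O(M)\le c^{1/5}$. Since $(1+\eps)(1-\eps)^2<1-\eps$, it gives
\[
|\beta_g(z)-g(z/c)|=O(Mc^{-\eps/2})\,\Omega(z/c)=o(1)\,\Omega(z/c),
\]
where $z$ is the number of ones. By \eqref{eq:room}, every $\beta_g(z)$ is therefore within $\lambda e^{-M/2}$ of $[0,1]$.

Let $\theta_1(z)$ be the point of $[0,1]$ nearest to $\beta_g(z)$, and $\theta_0=1-\theta_1$. Since $\beta_g(0)=g(0)=0$ and $\beta_g(c)=g(1)=1$, this is an attack. At every atom in $(0,1)$, \eqref{eq:unb} and $g'=0$ give
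\[
\big|\Pr(Y=1\mid X_1=1)-\Pr(Y=1\mid X_1=0)\big|\le2\lambda e^{-M/2}.
\]
A channel with two inputs, whose output laws are at total variation distance $\delta$, is a degraded erasure channel and carries at most $\delta\ln2$ nats. Atoms at $0$ or $1$ carry no information. So $\Gamma^S(F)=O(c^2e^{-M/2})\le\exp(-c^{\eps/5})$ for large $c$, which proves part (b).\qed

\section{Conclusion}\label{sec:con}

For a fixed alphabet and large coalitions, the number of biases determines how many symbols a Tardos code can effectively use. The full gain of a factor $q-1$ over binary codes takes $c^{(q-1)/2+o(1)}$ biases. For binary codes with simple decoders, the Gauss--Legendre distributions reach the optimal rate with asymptotically the fewest atoms, provided that their order is taken just above $\frac12\sqrt{c\ln c}$ instead of $c/2$.

Limiting the number of biases also separates the two kinds of decoders, which have the same asymptotic rate when the biases are unrestricted. For $q=2$ and $k=\lfloor\frac14\sqrt{c\ln c}\rfloor$, joint decoding still attains the rate $(1+o(1))/(2c^2)$, while the rate of simple decoding is smaller than any power of $1/c$.

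All these results are asymptotic, and we have not estimated how large $c$ must be for them to take effect. Two questions remain open. The first is the limiting value of $\Gamma^J_k$ inside a transition, where $k\sim\kappa c^{j/2}$. The second is whether the steps for simple decoders are sharp for $q\ge3$, and if so, with which constants.

\end{document}
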